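# ADMM Controllers for Linearized Optimal Power Flow Under Ramp Limits and Hidden Saturation: Convergence and Converse Theorems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang, Hong, Dall'Anese, Dhople and Xu proposed to solve a linearized optimal power flow (OPF) problem by running the alternating direction method of multipliers (ADMM) on measured inverter outputs. Their convergence theorem assumes that the setpoint errors are summable. This paper replaces that hypothesis by a condition on the inverters. Each active or reactive power channel is an unknown nonlinear first-order system, which may be ramp-limited and may saturate at a level hidden from the controller. For convex problems with a Slater point and channel-wise local updates, one differential inequality guarantees convergence to the solution set defined by the true limits, at every sampling period. The inequality is necessary if convergence must survive every increasing reshaping of the response rate. For a single smooth monotone channel, the exact penalty threshold under fast sampling is obtained. If the local update instead couples active and reactive power through arbitrary convex costs, every inverter with an active ramp limit or a hidden limit can be made to oscillate.**

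***Index Terms*—ADMM, distribution systems, feedback optimization, optimal power flow, rate limits, saturation.**

## I. Introduction

The subject of this paper is the real-time control of renewable energy sources (RESs) by an optimization algorithm that runs in closed loop with their inverters. In [1], the iterates of ADMM are sent to the inverters as setpoints, and the measured powers replace those iterates in the next update. Two reasons are given there for using feedback: inverters may respond slowly, and the estimate of their available power may be wrong.

The guarantees in [1] leave both cases open. Exact convergence requires summable setpoint errors, which is a property of the trajectory under study. It fails whenever an overestimate of the available power changes the optimal cost. For bounded errors and strongly convex costs, [1] obtains a neighborhood of the solution of a modified problem that still uses the estimated limits. Two questions remain: for which nonlinear inverters does the loop settle, and does it settle at the true optimum?

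The dual and primal-dual OPF controllers of [2], [3] are also analyzed under hypotheses on the setpoint error. In feedback optimization, stability is usually certified by a matrix inequality for a known linear plant [4], by a slow controller [5], or by a long sampling period [6]. Timescale separation is avoided in [7] through sufficient regularization, and in [9] through a model-based estimator. The closest result is [8], which treats monotone nonlinear plants at any controller gain. It requires a small-gain condition on the steady-state problem and leaves output constraints open. Actuator saturation is exploited in [10] to approximate projected flows by anti-windup schemes.

The plants considered here are more structured than those of [8], since they consist of scalar channels coupled by a static linear network. In return, output constraints are included, and no regularization, small-gain condition on the network, or dynamic model is needed. The contributions are as follows:

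- Global convergence to the true OPF solution set is proved for heterogeneous nonlinear channels with hidden limits, for both variants of the controller in [1] (Theorem 1). A reformulation also enforces apparent-power ratings asymptotically (Corollary 1).
- The condition on the dynamics is shown to be necessary for robustness to rate shaping (Theorem 2). The fast-sampling threshold for an individual smooth monotone channel is computed (Theorem 3).
- Joint updates of active and reactive power with arbitrary convex costs are shown to tolerate no nonlinear dynamics (Theorem 4).

Several tools come from earlier work. The storage function is a sampled-data relative of those used for stable games and δ-passivity [12], [13], and it extends the monotone ADMM residual of [14]. The fact that clipping a scalar proximal map gives another proximal map is known [11]. A converse δ-passivity result based on linearization appears in [15]. Convex functions are built from shifted periodic sequences in [16], [17].

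## II. Problem Formulation

### A. Notation

The projection onto a closed convex set $\mathcal C$ is $\Pi_{\mathcal C}$, and its normal cone is $N_{\mathcal C}$. Write $t_\pm=\max(\pm t,0)$, $\|h\|_M^2=h^\top Mh$, and $\delta a^k=a^{k+1}-a^k$. A star on a complex vector denotes its conjugate transpose.

### B. Inverter model

Each active or reactive injection is called a *channel*. Channel $i$ accepts setpoints in a compact interval $\mathcal U_i$, which the controller knows. Its output lies in a nonempty compact interval $\mathcal X_i\subseteq\mathcal U_i$, which the controller does not know, and obeys

$$\dot x_i=f_i(x_i,u_i).\tag{1}$$

A bus without a RES has *load channels*, for which $\mathcal X_i=\mathcal U_i=\{0\}$.

**Assumption 1.** *The function $f_i$ is Lipschitz on $\mathcal X_i\times\mathcal U_i$, is nondecreasing in $u$, and has the sign of $\Pi_{\mathcal X_i}(u)-x$.*

Thus $\mathcal X_i$ is invariant, and a constant setpoint is tracked as closely as the hidden limits permit. A *linear channel* has $f_i=a_i(u-x)$ with $a_i>0$ and $\mathcal X_i=\mathcal U_i$.

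### C. The true OPF problem

As in [1], let $\Delta$ collect the voltage deviations, let $d$ collect the loads, and let $\Phi$ be the matrix of the linearized power-flow equations. With $\mathcal X=\prod_i\mathcal X_i$, the problem is

$$\min_{\Delta\in\mathcal V,\;y\in\mathcal X}\ H(\Delta)+\sum_iG_i(y_i)\quad\text{s.t.}\quad\Phi\Delta+d=y.\tag{2}$$

**Assumption 2.** *The matrix $\Phi$ is invertible, and $\mathcal V$ is closed and convex. The function $H$ is convex with a $\gamma$-Lipschitz gradient, $\gamma>0$. Each $G_i:\mathbb R\to\mathbb R$ is $\mu_i$-strongly convex, where $\mu_i=0$ is allowed. Some $\hat\Delta\in\operatorname{int}\mathcal V$ satisfies $\Phi\hat\Delta+d\in\mathcal X$.*

The Karush-Kuhn-Tucker (KKT) conditions of (2) are feasibility together with

$$\Phi^\top\lambda\in\nabla H(\Delta)+N_{\mathcal V}(\Delta),\qquad-\lambda_i\in\partial G_i(y_i)+N_{\mathcal X_i}(y_i).\tag{3}$$

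## III. Analysis of the Online OPF Solver

### A. The controller

Fix a penalty $\rho>0$ and a sampling period $T>0$. Set $y^k=x(kT)$ and

$$F^k(\Delta)=H(\Delta)+\tfrac\rho2\|\Phi\Delta+d-y^{k-1}-\lambda^{k-1}/\rho\|^2.$$

Define

$$J_i(t)=\arg\min_{u\in\mathcal U_i}\ G_i(u)+\tfrac\rho2(u-t)^2,\qquad\kappa_i=\frac{\rho}{\rho+\mu_i}.$$

The map $J_i$ is nondecreasing and $\kappa_i$-Lipschitz. For separable costs and box-shaped setpoint sets, the controller of [1] is

$$\begin{aligned}
&\text{Option 1: }\ \Delta^k=\arg\min_{\Delta\in\mathcal V}F^k(\Delta),\\
&\text{Option 2: }\ \Delta^k=\Pi_{\mathcal V}\big(\Delta^{k-1}-L^{-1}\nabla F^k(\Delta^{k-1})\big),\\
&z^k=\Phi\Delta^k+d,\qquad\lambda^k=\lambda^{k-1}-\rho(z^k-y^{k-1}),\\
&u_i^k=J_i(z_i^k-\lambda_i^k/\rho).
\end{aligned}\tag{4}$$

The setpoint $u^k$ is held on $((k-1)T,kT]$. For Option 2, the stepsize condition of [1] is assumed throughout:

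$$M:=LI-\rho\Phi^\top\Phi\succeq\gamma I.$$

For Option 1, set $M=0$.

### B. Convergence analysis

The condition on the dynamics is

$$\partial_xf_i+\kappa_i\,\partial_uf_i\le0\quad\text{almost everywhere on }\mathcal X_i\times\mathcal U_i.\tag{5}$$

It involves neither the network nor the sampling period. It is also unchanged when $f_i$ is multiplied by a positive constant.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let every channel satisfy (5). For either option, every $T>0$, and every initialization with $y^0\in\mathcal X$:*

1. *The sequence $(\Delta^k,y^k,\lambda^k)$ is bounded.*
2. *The increments $\delta y^k$ and the residuals $r^k=y^k-z^k$ tend to zero, and $K^{-1}\sum_{k=1}^K\|r^k\|^2=O(K^{-1/2})$.*
3. *Every limit point is a KKT point of the true problem (2).*

*In particular, if (2) has a unique optimal output $y^\star$, then $x(t)\to y^\star$.*

The analysis describes each increment by the point where it *ends*. Drop the channel index. Suppose that a continuous function $B:\mathcal X\times\mathcal U\to\mathbb R$ is nondecreasing in $u$, has the sign of $f$, and satisfies

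$$y^k-y^{k-1}=B(y^k,u^k)\tag{6}$$

along all sampled trajectories. Put $D(y,q)=B(y,J(y+q/\rho))$ and

$$\sigma^+(y,q)=\int_{-\infty}^qD(y,t)_+\,dt,\qquad\sigma^-(y,q)=\int_q^\infty D(y,t)_-\,dt.\tag{7}$$

These integrals are finite, because $D(y,\cdot)$ is nondecreasing and vanishes on $\partial G(y)$. Call the channel *regular* if such a $B$ exists for which $\sigma^+$ is nonincreasing and $\sigma^-$ is nondecreasing in $y$. Its storage function is $\sigma=\sigma^++\sigma^-$.

**Lemma 1.** *A channel satisfying Assumption 1 and (5) is regular for every $T>0$.*

The rest of the proof uses (5) only through regularity. Define $s^k=y^k+\lambda^k/\rho$ and $q^k=-\lambda^k-\rho r^k$. Then (4) and (6) give

$$r^k=s^k-s^{k-1},\qquad s^{k-1}=z^k+\lambda^k/\rho,\qquad y_i^k-y_i^{k-1}=D_i(y_i^k,q_i^k).\tag{8}$$

**Lemma 2.** *Under Assumptions 1 and 2, with regular channels, the quantity*

$$E^k=\sum_i\sigma_i(y_i^k,q_i^k)+\tfrac12\|\Delta^k-\Delta^{k-1}\|_M^2+\tfrac\rho2\|r^k\|^2$$

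*satisfies $E^{k+1}+\frac\rho2\|\delta r^k\|^2\le E^k$ for $k\ge1$.*

This energy does not measure the distance to a solution. A separate argument therefore excludes windup of the multipliers.

**Lemma 3.** *Under the hypotheses of Lemma 2, $(\Delta^k,\lambda^k,s^k)$ is bounded.*

The proofs are in Appendices A–D.

**Remark.** A limit point with $u=y$ is also a KKT point of (2) with $\mathcal U_i$ in place of $\mathcal X_i$. If the two problems have different optimal costs, it follows that $\liminf_k\|u^k-y^k\|>0$. Exact optimality is then reached with setpoint errors that do not even vanish. The persistent error supplies the multiplier of the hidden constraint.

### C. Including apparent-power ratings

A photovoltaic inverter has the capability set

$$\{(P,Q):0\le P\le P^{\rm av},\ P^2+Q^2\le S^2\}.$$

Give it the setpoint box $[0,S]\times[-S,S]$ and the hidden box $[0,P^{\rm av}]\times[-S,S]$, where $P^{\rm av}\le S$. Let $\mathcal C$ be the product of the rating discs, with a factor $\mathbb R^2$ for each load bus. Introduce a copy $\zeta\in\mathcal C$ of the injections, and write the constraints as

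$$\tfrac12(\Phi\Delta+d+\zeta)=y,\qquad\tfrac12(\Phi\Delta+d-\zeta)=0.\tag{9}$$

This is an instance of (2) in the variable $(\Delta,\zeta)\in\mathcal V\times\mathcal C$. Its matrix is invertible, and the second group of rows consists of load channels. Theorem 1 therefore gives the following.

**Corollary 1.** *Let the hypotheses of Theorem 1 hold, with $\Phi\hat\Delta+d\in\operatorname{int}\mathcal C$. Apply (4) to (9), using the stepsize condition for the enlarged matrix. Then the outputs approach the set of solutions of (2) with the additional constraint $y\in\mathcal C$.*

No estimate of $P^{\rm av}$ is used. Under Option 2, each RES updates its part of $\zeta$ by a local projection onto a disc. The rating is enforced only in the limit, and the model assumes that the channel dynamics remain decoupled during transients.

## IV. Converse Results

A *device* is either a channel satisfying Assumption 1 with $\mathcal X$ not a single point, or a *planar inverter*. A planar inverter has compact convex sets $\mathcal X\subseteq\mathcal U\subset\mathbb R^2$ with nonempty interiors, and Lipschitz dynamics $\dot x=f(x,u)$ that leave $\mathcal X$ invariant. Each constant setpoint $u\in\mathcal X$ is assumed to make $x=u$ an asymptotically stable equilibrium that attracts all of $\mathcal X$. Its local update minimizes jointly over $\mathcal U$, as in [1].

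Fix $\rho>0$ and $\mu\ge0$, and let $\kappa=\rho/(\rho+\mu)$. A device *can oscillate* if, for arbitrarily small $T$, there is an instance satisfying Assumption 2 with these properties:

- It consists of copies of the device with a $\mu$-strongly convex quadratic cost, linear channels with convex costs, and load channels.
- Option 1 has a periodic trajectory on which the output of the device is not constant.

By Theorem 1, the linear and load channels cannot produce such a trajectory by themselves.

A *rate shaping* is a strictly increasing Lipschitz function $\varphi$ with $\varphi(0)=0$. Replacing $f$ by $\varphi\circ f$ models unknown gains, unequal upward and downward speeds, and soft ramp limits or deadbands.

**Theorem 2.** *A scalar device satisfies (5) if and only if none of its rate-shaped versions can oscillate.*

For one fixed smooth device, the threshold is an averaged form of (5).

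**Theorem 3.** *Let a scalar device have $\mathcal X=\mathcal U$. Suppose that $f$ is $C^1$ with $\partial_xf<0\le\partial_uf$ on a neighborhood of $\mathcal U^2$. Define*

$$\kappa^\star=\inf_{x,u\in\mathcal U,\ x\ne u}\frac{-\int_x^u\partial_xf(x,w)\,dw}{f(x,u)}\in(0,1].\tag{10}$$

1. *If $\kappa<\kappa^\star$, there is $T_0>0$, depending only on the device and $\kappa$, such that the device is regular for all $T\le T_0$ and all $\mu$-strongly convex costs. The conclusions of Theorem 1 remain valid when it is included.*
2. *If $\kappa>\kappa^\star$, the device can oscillate.*

Joint updates are far less tolerant.

**Theorem 4.** *If a planar inverter cannot oscillate, then $\mathcal X=\mathcal U$ and $f(x,u)=a(x)(u-x)$ for a positive scalar function $a$. If $\mu=0$, then $a$ is constant.*

Hence no choice of penalty protects joint updates against ramp limits or hidden saturation for all costs. This is the reason for moving the coupling out of the local update in (9).

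The three converses rest on one construction. Fix a quadratic cost $G$, and put $A=I+\nabla^2G/\rho$. An *excursion* is a Lipschitz command $u:[0,t_1]\to\mathcal U$ with $u(0)=u(t_1)=x(0)\in\operatorname{int}\mathcal X$. Its *gain* is

$$\Gamma=\int_0^{t_1}\langle\dot x,\dot x-A\dot u\rangle\,dt.\tag{11}$$

**Lemma 4.** *If an excursion has positive gain for some $\mu$-strongly convex quadratic cost, then the device can oscillate.*

Let $W(x,u)=\int_x^u\langle f(x,w),dw\rangle$, where the integral is taken along the segment from $x$ to $u$.

**Lemma 5.** *Suppose that the command $u=u_1+\kappa(x-x_1)$ stays in $\mathcal U$ and drives the pair $(x,u)$ from $(x_1,u_1)$ to $(x_2,u_2)$ in finite time, where $x_1\in\operatorname{int}\mathcal X$. If $W(x_2,u_2)>W(x_1,u_1)$, then the device can oscillate.*

The proofs are in Appendices E–G.

## V. Examples

*Ramp limits and unknown available power.* Let

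$$f(x,u)=\Pi_{[-R^-,R^+]}\!\left(\frac{\Pi_{\mathcal X}(u)-x}{\tau}\right),\qquad R^\pm,\tau>0.$$

The function $t\mapsto f(x+t,u+\kappa t)$ is nonincreasing for every $\kappa\le1$. Theorem 1 therefore applies for all $\rho$, all $T$, and all convex costs. The parameters $R^\pm$, $\tau$ and $\mathcal X$ may be unknown and may differ across channels.

*A time constant that depends on the operating point.* Let $f(x,u)=e^{-cx}(u-x)$ on $[0,1]^2$, with $0<c<1$. Condition (5) reads $\kappa\le1-c$, and (10) gives $\kappa^\star=1-c/2$. In a network whose other channels are regular, the loop converges at every sampling period if $\rho\le\mu(1-c)/c$. It converges at all short sampling periods if $\rho<\mu(2-c)/c$.

If $\rho>\mu(2-c)/c$, the device can oscillate. In particular, for $\mu=0$, an arbitrarily weak dependence on the operating point permits oscillation, although every constant setpoint is tracked exponentially.

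## VI. Conclusions and Future Work

With channel-wise updates, the ADMM controller reaches the true solution set of the linearized OPF problem despite unknown ramp limits and saturation levels. Condition (5) is exact for robustness to rate shaping, and (10) gives the fast-sampling threshold for one smooth monotone device.

The results concern constant data and first-order dynamics. The oscillating instances use Option 1, many buses, and a tailored network cost, so they do not show that a particular feeder oscillates. Open directions include nonlinear power flow and controllers that tolerate a current limiter coupling the two channels.

## Appendix A: Proof of Lemma 1

If $\mathcal X$ is a point, take $B=0$. Otherwise let $\ell$ be a Lipschitz constant of $f$, and let

$$\mathcal K=\{(t,t'):t\ge0,\ t'\le\kappa t\}.$$

This cone is generated by $(1,\kappa)$ and $(0,-1)$. Almost everywhere, $\nabla f$ has norm at most $\ell$ and a nonpositive inner product with every element of $\mathcal K$. Integration along almost every segment, followed by continuity, gives

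$$f(w)-f(w')\le\ell\operatorname{dist}(w-w',\mathcal K),\qquad w,w'\in\mathcal X\times\mathcal U.$$

Consequently,

$$w\mapsto\min_{w'\in\mathcal X\times\mathcal U}\big[f(w')+\ell\operatorname{dist}(w-w',\mathcal K)\big]$$

is a Lipschitz extension of $f$ to $\mathbb R^2$. It is nonincreasing along $\mathcal K$. Denote it again by $f$.

Let $\dot\xi=-f(\xi,u)$ with $\xi(0)=y$, and set $B(y,u)=y-\xi(T)$. This function is continuous, has the sign of $f$, and satisfies (6).

For $(t,t')\in\mathcal K$, let $\eta+t$ be the corresponding solution for the data $(y+t,u+t')$. Then $\eta(0)=y$ and

$$\dot\eta=-f(\eta+t,u+t')\ge-f(\eta,u).$$

Scalar comparison gives $\eta(T)\ge\xi(T)$, that is,

$$B(y+t,u+t')\le B(y,u).$$

In particular, $B$ is nondecreasing in $u$. Since $J$ is $\kappa$-Lipschitz, $D$ is nonincreasing in $y$. The required monotonicity of $\sigma^\pm$ follows from (7). ∎

## Appendix B: Proof of Lemma 2

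*Channels.* Let $(y,q)$ and $(y',q')$ be consecutive values in one channel, so that $v:=y'-y=D(y',q')$. Suppose $v>0$. Then $\sigma^-(y',q')=0$, and the convex function $\sigma^+(y',\cdot)$ has derivative $v$ at $q'$. Using $y'>y$,

$$\sigma(y',q')\le\sigma^+(y',q)+v(q'-q)\le\sigma(y,q)+v(q'-q).$$

For $v<0$, use $\sigma^-$ in the same way. For $v=0$, one has $\sigma(y',q')=0$. Summation gives

$$\sum_i\big[\sigma_i(y_i^{k+1},q_i^{k+1})-\sigma_i(y_i^k,q_i^k)\big]\le\langle\delta y^k,\delta q^k\rangle.\tag{12}$$

*Network.* Put $h^k=\Delta^k-\Delta^{k-1}$ and $\nu^k=\frac12\|h^k\|_M^2$. The update of $\Delta$ gives

$$\Phi^\top\lambda^k-b^k\in N_{\mathcal V}(\Delta^k),\tag{13}$$

where $b^k=\nabla H(\Delta^k)$ for Option 1, and $b^k=\nabla H(\Delta^{k-1})+Mh^k$ for Option 2. Monotonicity of the normal cone yields $\langle\delta z^k,\delta\lambda^k\rangle\ge\langle\delta b^k,h^{k+1}\rangle$. For Option 1, the right side is nonnegative.

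For Option 2, let $w=\nabla H(\Delta^k)-\nabla H(\Delta^{k-1})$. Cocoercivity gives

$$\langle w,h^{k+1}\rangle\ge\|w\|^2/\gamma+\langle w,\delta h^k\rangle\ge-\tfrac\gamma4\|\delta h^k\|^2.$$

Also, $\langle M\delta h^k,h^{k+1}\rangle=\delta\nu^k+\frac12\|\delta h^k\|_M^2$, and $M\succeq\gamma I$. Thus both options satisfy

$$\delta\nu^k\le\langle\delta z^k,\delta\lambda^k\rangle.\tag{14}$$

*Interconnection.* Use $q=-\lambda-\rho r$, $z=y-r$, and $\delta y^k+\delta\lambda^k/\rho=r^{k+1}$. The right sides of (12) and (14) then sum to

$$-\rho\langle\delta r^k,r^{k+1}\rangle=-\tfrac\rho2\big(\|r^{k+1}\|^2-\|r^k\|^2+\|\delta r^k\|^2\big).$$

This proves the lemma. ∎

## Appendix C: Proof of Lemma 3

Below, $C$ denotes constants independent of $k$. Lemma 2 bounds $r^k$ and each channel's storage. Since $\mathcal X$ is compact and $\Phi$ is invertible, $z^k$, $\Delta^k$ and $b^k$ are bounded.

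Perturb the Slater point so that $\hat y=\Phi\hat\Delta+d$ lies in the relative interior of $\mathcal X$. Some closed ball of radius $\eta>0$ about $\hat y$ lies in $\Phi\mathcal V+d$. Testing (13) against the preimage of that ball gives

$$\eta\|\lambda^k\|+\langle\lambda^k,\hat y-z^k\rangle\le C.\tag{15}$$

Consider a channel for which $\mathcal X_i$ is not a point, and let $\bar x=\max\mathcal X_i>\hat y_i$. Since $\partial G_i(\bar x)$ is nonempty, there is $q_0$ such that $J_i(y+t/\rho)\ge\bar x$ for all $y\in\mathcal X_i$ and $t\ge q_0$. By compactness, $B_i(y,\bar x)\ge c>0$ for $y\in\mathcal X_i$ with $y\le\hat y_i$. For these $y$,

$$\sigma_i(y,q)\ge c\,(q-q_0).$$

Hence $q_i^k$ is bounded above at the times when $y_i^k\le\hat y_i$. Symmetrically, it is bounded below at the times when $y_i^k\ge\hat y_i$.

It follows that $\langle q^k,\hat y-y^k\rangle\le C$, and so $\langle\lambda^k,y^k-\hat y\rangle\le C$. Adding (15) gives

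$$\langle\lambda^k,r^k\rangle\le C-\eta\|\lambda^k\|.$$

By (8) and the bounds on $z^k$ and $r^k$,

$$\|s^k\|^2\le\|s^{k-1}\|^2-2\eta\|s^{k-1}\|+C.$$

The sequence $s^k$ has bounded increments, and its norm decreases outside a fixed ball. It is therefore bounded, and so is $\lambda^k$. ∎

## Appendix D: Proof of Theorem 1

Lemmas 1 and 3 give the first claim. Let $\bar s=\sup_k\|s^k\|$. Lemma 2 gives $\sum_k\|\delta r^k\|^2<\infty$. For fixed $m$, therefore,

$$s^{k+m}-s^k=m\,r^k+o(1).$$

Thus $\limsup_k\|r^k\|\le2\bar s/m$ for every $m$, and $r^k\to0$. Summation by parts and the Cauchy-Schwarz inequality give

$$\sum_{k=1}^K\|r^k\|^2=\langle s^K,r^K\rangle-\langle s^0,r^1\rangle-\sum_{k=1}^{K-1}\langle s^k,\delta r^k\rangle=O(\sqrt K).$$

By (8), $\delta\lambda^k=\rho(r^k-\delta z^k)$. Hence (14) implies

$$\nu^{k+1}+\tfrac\rho2\|\delta z^k\|^2\le\nu^k+\tfrac\rho2\|r^k\|^2.$$

Invertibility of $\Phi$ gives $\frac\rho2\|\delta z^k\|^2\ge c\,\nu^{k+1}$ for some $c>0$. Therefore $\nu^k\to0$, and then $\delta z^k\to0$. So $h^k\to0$ and $\delta y^k\to0$, which completes the second claim.

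Let $(\Delta,y,\lambda,u)$ be a limit point. It is feasible, and (13) gives the first inclusion in (3). Equations (4) and (6) give $u_i=J_i(y_i-\lambda_i/\rho)$ and $B_i(y_i,u_i)=0$. By Assumption 1, $y_i=\Pi_{\mathcal X_i}(u_i)$.

The minimizer of a strictly convex scalar function over a subinterval is the projection of its minimizer over the larger interval. Thus $y_i$ minimizes

$$G_i(w)+\tfrac\rho2(w-y_i+\lambda_i/\rho)^2$$

over $w\in\mathcal X_i$. This is the second inclusion in (3). Finally, $x_i(t)$ lies between consecutive samples, since the flow is scalar and the setpoint is constant between them. ∎

## Appendix E: Proof of Lemma 4

Divide costs and multipliers by $\rho$, so that $\rho=1$.

*Step 1: Reduction to a correlation inequality.* Consider $P$-periodic sequences $u^k,y^k$ that obey the sampled dynamics of one device or channel. Let $\xi^k\in\partial G(u^k)+N_{\mathcal U}(u^k)$ be periodic. Define periodic sequences $p,\lambda,z$ by

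$$p^k=\xi^k+u^k-y^{k-1}=\lambda^{k-1}-2\lambda^k,\qquad z^k=y^{k-1}-\lambda^k+\lambda^{k-1}.\tag{16}$$

The equation for $\lambda$ has a unique periodic solution. These sequences satisfy the multiplier and setpoint updates in (4). Call them a *local orbit*, and put

$$\Lambda(j)=\frac1P\sum_{k=1}^P\langle\lambda^k,z^k-z^{k+j}\rangle.$$

Suppose that finitely many local orbits have a total $\Lambda(j)>0$ for all $j\not\equiv0\pmod P$. Include all $P$ time shifts of each orbit, and stack them into vectors $\mathbf z^k,\boldsymbol\lambda^k$. Idle load channels may be added to complete the active-reactive pairs. Then

$$\langle\boldsymbol\lambda^k,\mathbf z^k-\mathbf z^{k+j}\rangle=P\Lambda(j)>0.$$

Hence the convex function $\max_k\langle\boldsymbol\lambda^k,\mathbf z-\mathbf z^k\rangle$ is affine near each $\mathbf z^k$, with gradient $\boldsymbol\lambda^k$. Convolution with a narrow smooth kernel gives a convex function $\tilde H$ with a Lipschitz gradient and the same gradients at these points.

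Take any invertible $\Phi$ of the right size and any $d$, and set $H(\Delta)=\tilde H(\Phi\Delta+d)$. Choose a box $\mathcal V$ whose interior contains $\Phi^{-1}(\mathcal X-d)$ and the points $\Delta^k=\Phi^{-1}(\mathbf z^k-d)$. Assumption 2 holds, and $\nabla H(\Delta^k)=\Phi^\top\boldsymbol\lambda^k$. The stacked sequences are thus a trajectory of Option 1. It remains to find the local orbits.

*Step 2: The orbit of the given device.* Let $x_0$ be the starting point of the excursion. The gain is continuous in the initial state and in $u\in W^{1,1}$. After mollification, assume that $u$ is smooth and equals $x_0$ near both endpoints. Its gain is at least some $\Gamma_0>0$ for all initial states in a small ball $\mathcal B\subset\mathcal X$ about $x_0$.

Append a dwell at $x_0$ that is long enough to bring all of $\mathcal X$ into $\mathcal B$. This is possible by asymptotic stability and compactness. A dwell only increases (11). Rescale time so that the total duration is $2\pi$, and rescale $\Gamma_0$ accordingly.

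For large odd $P$, let $T=2\pi/P$ and $u^k=u(kT)$. The sampled period map sends $\mathcal X$ continuously into $\mathcal B$. Brouwer's theorem gives a periodic response with $y^0\in\mathcal B$. Take $\xi^k=\nabla G(u^k)$.

For any local orbit, expand the sequences in $e^{\mathrm inTk}$, $|n|<P/2$, and set $c_n=\hat\lambda_n^*\hat z_n$. Sums below run over $1\le n<P/2$. With $\theta=jT$,

$$\Lambda(j)=2\sum_n\big[\operatorname{Re}c_n\,(1-\cos n\theta)+\operatorname{Im}c_n\,\sin n\theta\big].\tag{17}$$

With $\chi=e^{-\mathrm inT}$, equation (16) gives

$$c_n=-\frac{\chi}{2-\bar\chi}\,\hat p_n^*\hat y_n-\frac{1-\chi}{|2-\chi|^2}\,\|\hat p_n\|^2.\tag{18}$$

In particular,

$$|c_n+\hat p_n^*\hat y_n|\le nT\big(2\|\hat p_n\|\|\hat y_n\|+\|\hat p_n\|^2\big).$$

For the given device, $y^k-y^{k-1}=Tf(y^{k-1},u^k)+O(T^2)$, and $p^k$ equals $Au^k-y^{k-1}$ plus a constant. The second differences of $y$ and $p$ are thus $O(T^2)$. Parseval's identity gives $\sum n^4(\|\hat p_n\|^2+\|\hat y_n\|^2)=O(1)$, and hence $\sum n^4|c_n|=O(1)$.

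Using also $|n^2-4T^{-2}\sin^2(nT/2)|\le n^4T^2/12$,

$$2\sum_nn^2\operatorname{Re}c_n=-\frac1{2\pi T}\sum_{k=1}^P\langle\delta p^k,\delta y^k\rangle+O(T)\ge\frac{\Gamma_0}{2\pi}-O(T).\tag{19}$$

The last step compares a Riemann sum with (11) for the continuous response from $y^0$. The sampled response differs from that response by $O(T)$. Inequality (19) also shows that $y$ is not constant for small $T$.

Put $w=1-\cos\theta$. The second derivative of the $n$th Chebyshev polynomial is bounded in modulus by $n^4/3$ on $[-1,1]$. Therefore

$$|1-\cos n\theta-n^2w|\le n^4w^2/6.$$

For small $T$, the even part of (17) is thus at least

$$\alpha w-C_1w^2,\tag{20}$$

where $\alpha=\Gamma_0/(4\pi)$ and $C_1>0$ are independent of $T$.

*Step 3: Cancelling the term in $w^2$.* Take a linear channel on $[-2,2]$ with a small rate $a$. Give it a convex cost with $G'(u)=4u+u^2$ on this interval. Drive it with samples of $u(t)=\cos t-\sin2t$, and take the periodic response. Only harmonics $n\le4$ occur.

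As $T\to0$, the coefficient $\hat y_n$ tends to

$$\frac{a\hat u_n}{a+\mathrm in}=\frac{a\hat u_n}{\mathrm in}+O(a^2).$$

The leading terms are $-\mathrm ia/2$ for $n=1$ and $a/4$ for $n=2$. Moreover, $p=5u+u^2+O(a)$, and the first two Fourier coefficients of $u^2$ are $\mathrm i/2$ and $1/4$. To order $a$, the term $5u$ contributes only to the imaginary part of $\hat p_n^*\hat y_n$. For $T$ small enough in terms of $a$, equation (18) gives

$$\operatorname{Re}c_1=\frac a4+O(a^2),\qquad\operatorname{Re}c_2=-\frac a{16}+O(a^2),\qquad c_3,c_4=O(a^2).$$

Use $1-\cos2\theta=4w-2w^2$ and $1-\cos n\theta\le n^2w$. The even part of (17) for this orbit is then at least $aw^2/4-C_2a^2w$, with an absolute constant $C_2$.

Add $m=\lceil4C_1/a\rceil$ copies, and fix $a$ so small that $mC_2a^2\le\alpha/2$. By (20), the total even part is now at least $\alpha w/2$. The total coefficients $c_n^{\rm tot}$ still satisfy $\sum n^4|c_n^{\rm tot}|=O(1)$ as $T\to0$.

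*Step 4: Cancelling the odd part.* Put $\omega=nT\in(0,\pi)$. In a load channel, $\lambda$ is an arbitrary periodic sequence, and

$$c_n=-(1-\cos\omega+\mathrm i\sin\omega)|\hat\lambda_n|^2.$$

Here $\operatorname{Im}c_n$ can take any nonpositive value, and $|\operatorname{Re}c_n|=\tan(\omega/2)|\operatorname{Im}c_n|$.

Next take a linear channel with zero cost and a sufficiently large interval. Choose its rate so that $y^k-y^{k-1}=\beta(u^k-y^{k-1})$ with $\beta=9/10$. Every zero-mean periodic $\lambda$ defines a local orbit, with

$$c_n=-\Big[\frac{\beta}{1-\chi}+(1-\beta)(1-\chi)\Big]|\hat\lambda_n|^2.$$

It follows that

$$\operatorname{Im}c_n=\cot(\omega/2)\big[\beta/2-2(1-\beta)\sin^2(\omega/2)\big]|\hat\lambda_n|^2\ge\tfrac14\cot(\omega/2)|\hat\lambda_n|^2,$$

and $|\operatorname{Re}c_n|\le\frac{13}{20}|\hat\lambda_n|^2$. Here $\operatorname{Im}c_n$ can take any nonnegative value, and $|\operatorname{Re}c_n|\le3\tan(\omega/2)\operatorname{Im}c_n$.

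Add one orbit of each kind, with amplitudes that cancel every $\operatorname{Im}c_n^{\rm tot}$. For $n\le P/4$, one has $\tan(nT/2)\le4n/P$. For $P/4<n\le(P-1)/2$, one has $\tan(nT/2)\le2P/\pi$. In both cases $\tan(nT/2)\le2n^2T$. The even part therefore decreases by at most

$$12\,T\,w\sum_nn^4|c_n^{\rm tot}|=O(T)\,w.$$

For all large odd $P$, the total satisfies $\Lambda(j)\ge\frac\alpha4(1-\cos jT)$. Step 1 completes the proof. ∎

## Appendix F: Proof of Lemma 5

Take $G(u)=\frac\mu2\|u\|^2$, so that $A=I/\kappa$. If the command traverses a fixed polygonal path in time $\varepsilon$, the state changes by $O(\varepsilon)$. The contribution to (11) is

$$-\int_{\rm path}\langle f(x,u),A\,du\rangle+O(\varepsilon),\tag{21}$$

with $x$ frozen. This formula holds for any $A$.

Start at rest at $x_1$, and move the command to $u_1$ in time $\varepsilon$. Next, replay in open loop the command in the hypothesis. Along the exact trajectory $\dot x-A\dot u=0$, so the replay contributes $O(\varepsilon)$. Then move the command from $u_2$ to $x_2$ in time $\varepsilon$. The gain so far is

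$$\big[W(x_2,u_2)-W(x_1,u_1)\big]/\kappa+O(\varepsilon).$$

Return the command to $x_1$ along a segment, in quick steps of length at most $h$. Before each step, dwell long enough that $\|u-x\|\le3h$ throughout the step. Since $f(x,x)=0$ and $f$ is Lipschitz, $\|f\|=O(h)$ whenever the command moves. The return therefore lowers the gain by at most $O(h)$. For small $\varepsilon$ and $h$, Lemma 4 applies. ∎

## Appendix G: Proofs of Theorems 2–4

*Proof of Theorem 2.* Condition (5) says that $f$ is nonincreasing in the direction $(1,\kappa)$. Rate shaping preserves this property and Assumption 1. Linear and load channels also satisfy (5). Theorem 1 therefore excludes oscillation.

If (5) fails, there are interior points with

$$x_1<x_2,\qquad u_2-u_1=\kappa(x_2-x_1),\qquad f(x_1,u_1)<f(x_2,u_2).$$

Either $f(x_2,u_2)>0$ or $f(x_1,u_1)<0$. The reflection $(x,u,f)\mapsto(-x,-u,-f)$ exchanges these cases, so assume the first.

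Then $u_2>x_2$. Since $\kappa\le1$, one has $u>x$, and hence $f>0$, on the segment between the two points. Choose

$$\varphi(t)=\varepsilon t+\big(t-f(x_1,u_1)\big)_+.$$

For the device $\varphi\circ f$, monotonicity in $u$ gives $W(x_1,u_1)=O(\varepsilon)$. By continuity, $W(x_2,u_2)$ has a positive lower bound independent of $\varepsilon$. Lemma 5 applies for small $\varepsilon$. ∎

*Proof of Theorem 3.* The ratio in (10) is the average of $-\partial_xf(x,\cdot)$ between $x$ and $u$, divided by the average of $\partial_uf(x,\cdot)$. Both averages extend to positive continuous functions on $\mathcal U^2$. They agree on the diagonal, so $\kappa^\star\in(0,1]$.

Suppose $\kappa<\kappa^\star$. The corresponding averages of $\partial_xf+\kappa\partial_uf$ are then uniformly negative. For small $T$, define $B$ on $\mathcal U^2$ by the backward flow of $f$. The variational equations give $\partial_yB\le0\le\partial_uB$, and $B/T\to f$ in $C^1(\mathcal U^2)$ as $T\to0$. Thus the averages of $\partial_yB+\kappa\partial_uB$ are negative for all $T\le T_0$, for some $T_0>0$ that does not depend on the cost.

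For fixed $q$, the function $\sigma^+(\cdot,q)$ is Lipschitz. Let $u=\max\{y,J(y+q/\rho)\}$. Since $0\le J'\le\kappa$, for almost every $y$,

$$\begin{aligned}
\partial_y\sigma^+&=\int_{\{t<q,\ D>0\}}(\partial_yB+J'\partial_uB)\,dt\\
&\le\frac1\kappa\int_{\{t<q,\ D>0\}}(\partial_yB+\kappa\partial_uB)J'\,dt\\
&=\frac\rho\kappa\int_y^u(\partial_yB+\kappa\partial_uB)(y,w)\,dw\le0.
\end{aligned}$$

The same calculation gives $\partial_y\sigma^-\ge0$. The channel is regular, so Appendices B–D apply.

Suppose $\kappa>\kappa^\star$. At some interior pair $x_1\ne u_1$, the average of $\partial_xf+\kappa\partial_uf$ is positive. Moreover,

$$\frac{d}{dx}W\big(x,u_1+\kappa(x-x_1)\big)\Big|_{x=x_1}=\int_{x_1}^{u_1}(\partial_xf+\kappa\partial_uf)(x_1,w)\,dw.$$

This has the sign of $u_1-x_1$, which is the direction of motion. So $W$ initially increases along the trajectory, and Lemma 5 applies. ∎

*Proof of Theorem 4.* Fix $x\in\operatorname{int}\mathcal X$. Traverse a closed polygon in $\mathcal U$, based at $x$, quickly and in either direction. By (21) and Lemma 4,

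$$\oint\langle f(x,u),A\,du\rangle=0$$

for every symmetric $A\succeq I/\kappa$. By linearity, this holds for every symmetric $A$. Hence $Af(x,\cdot)$ is a gradient, and $A\,\partial_uf$ is symmetric almost everywhere.

Applying this to a basis of symmetric matrices gives $\partial_uf=aI$ for a scalar $a$. Thus

$$\partial_{u_2}f_1=\partial_{u_1}f_2=0,\qquad a=\partial_{u_1}f_1=\partial_{u_2}f_2.$$

Differentiation in the sense of distributions shows that $a$ does not depend on $u$. Since $f(x,x)=0$, it follows that $f(x,u)=a(x)(u-x)$. This identity extends to all of $\mathcal X$ by continuity.

A zero of $a$ would be an equilibrium for every setpoint, which contradicts attraction. A negative $a$ also contradicts attraction. Hence $a$ has a positive minimum on $\mathcal X$, and the state converges to any constant setpoint in $\mathcal U$. Invariance of $\mathcal X$ forces $\mathcal X=\mathcal U$.

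Finally, let $\mu=0$, so that $\kappa=1$. Suppose that $a(x_2)>a(x_1)$ at two interior points. For small $\varepsilon>0$, the command $u=x+\varepsilon(x_2-x_1)$ stays in $\mathcal U$ and drives $x_1$ to $x_2$. Along this trajectory,

$$W=\tfrac12\varepsilon^2\|x_2-x_1\|^2\,a(x).$$

Lemma 5 then gives an oscillation, which is a contradiction. Therefore $a$ is constant. ∎
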